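\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\TP}{\mathrm{TP}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Phase Diagram of Non-Adaptive Group Testing at Low Prevalence: Re-entrance and a Cubic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when non-adaptive group testing with fewer than $\alpha\le1$ tests per item can match both the sensitivity $p$ and the false positive probability $q$ of testing every item once. Sakata and Kabashima computed this phase diagram for random regular pools by the replica method. We determine it over all pooling methods and decoders, to first order in $\ln(1/q)$ as the prevalence $\theta$ tends to zero. The items are independent, the test errors are independent and unaffected by pool size, and $q\le1/2\le p$. For fixed $p<1$, the critical value of $\ln(1/q)$ has order $\theta^{-2}$. For $1-p=e^{-a/\theta}$, it has order $\theta^{-3}$ when $0<a<\alpha(\ln2)^2$, and falls to order $\theta^{-1}$ when $a>\alpha(\ln2)^2$. We give the leading constant on each branch. Thus the diagram is re-entrant, and the smallest $q$ that can be matched at any sensitivity $p\ge1/2$ is $\exp\{-(c_*+o(1))(\alpha/\theta)^3\}$, where $c_*\approx0.00714$. The lower bounds hold for every number of items. For $\alpha=1$, they show that beyond the boundary not a single test can be saved.
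\end{abstract}

\section{Introduction}

Group testing identifies defective items from tests applied to pools of items \cite{Dorfman,Survey}. When the tests are noisy, overlapping pools can also correct errors, and Bayesian inference by belief propagation (BP) is a practical way to use this redundancy \cite{SJ10}. Pooling may therefore be both cheaper and more accurate than individual testing.

Sakata and Kabashima \cite{SK} made this comparison through the receiver operating characteristic (ROC) curve. They regard group testing as effective when its ROC curve passes above the operating point of the original test. Using the replica method, they located the effective region in the plane of sensitivity and false positive probability, for random pools of size $10$ and half a test per item. In their diagrams, pooling fails for tests with a small false positive probability and moderate sensitivity. Their decoder is Bayes optimal, but their pooling method is fixed. This leaves open how much of the failure could be removed by other pools.

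Much of the rigorous theory concerns exact recovery. At constant prevalence, Aldridge \cite{Aldridge} proved that noiseless non-adaptive testing cannot improve on individual testing. Hintze, Krieg, Scheftelowitsch and Zhu \cite{Hintze} found the sharp threshold under fixed noise, which is of order $N\ln N$ for $N$ items. For a sublinear number of defectives, sharp noisy thresholds for standard random designs are given in \cite{ChenScarlett,SpatialCoupling}, and noiseless recovery with one-sided errors is treated in \cite{OneSided}.

These results do not locate the effective region, where errors are permitted but must be no more frequent than those of the test itself. The lower bound of \cite{Hintze} reveals the states of all items except one. With that help, a decoder could require two positive pools containing no other defective, and its false positive rate would be quadratic in that of the test. Such a bound cannot explain the failure of pooling for very specific tests of moderate sensitivity.

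The main contributions are as follows. They concern non-adaptive testing at vanishing prevalence $\theta$, with sensitivity and specificity at least $1/2$.
\begin{itemize}
\item We determine the boundary of the effective region over all pooling methods, including its leading constant on a logarithmic scale, except at one critical value of the sensitivity exponent.
\item We show that the boundary is re-entrant. At a given, very small false positive probability, raising the sensitivity makes pooling first effective and then ineffective again. The extreme point of the region obeys a cubic law in $1/\theta$.
\item We prove the lower bounds without restricting the number of items, the pool sizes or the overlaps. They give exact optimality of individual testing.
\item We attain the boundary with regular pools and three iterations of BP. For fixed sensitivity below one, the construction leaves some items untested.
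\end{itemize}

Several ingredients come from earlier work. The constant $(\ln2)^2$, and the use of correlation inequalities to bound the probability that an item is hidden by other defectives, are familiar from \cite{MT,Aldridge,Optimal}; our branch of order $\theta^{-1}$ adapts that argument. Our decoder refines the noisy definite-defectives method of Scarlett and Johnson \cite{NDD}. Ignoring a fraction of the items is a known device in approximate recovery; see \cite[Corollary 1]{OneSided}. Exchanging one defective for one non-defective item is used in lower bounds such as \cite{ChenScarlett}. Here one defective is exchanged for order $1/\theta$ other items, and the main difficulty is to control the cost of this exchange inside an exponentially rare event, for arbitrary pools.

Sec.~\ref{sec:model} defines the model, and Sec.~\ref{sec:phase} states the phase diagram. Sec.~\ref{sec:upper} gives the constructions and Sec.~\ref{sec:lower} the lower bounds, with one case deferred to the Appendix. Sec.~\ref{sec:summary} summarizes the results and discusses the assumptions.

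\section{Model and settings}
\label{sec:model}

There are $N$ items with states $\bm x\in\{0,1\}^N$, where $x_i=1$ means that item $i$ is defective. A pooling method, or \emph{design}, is a list of $M$ nonempty sets of items, with repetitions allowed. We make the following assumptions.
\begin{description}
\item[A1] The states are independent, with $P(x_i=1)=\theta$.
\item[A2] Given the states, the test results $\bm y$ are independent. A pool tests positive with probability $p$ if it contains a defective, and with probability $q$ otherwise.
\item[A3] The design is fixed before any result is observed.
\item[A4] The parameters are known and satisfy $0\le q\le1/2\le p\le1$ and $q<p$.
\end{description}
The parameters $p$ and $q$ are $p_{\TP}$ and $p_{\FP}$ in \cite{SK}, and A4 is the square shown in the phase diagrams there.

For a possibly randomized decoder $\hat{\bm x}(\bm y)$, let
\[
\FN=\frac1N\sum_iP(\hat x_i=0\mid x_i=1),\qquad
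\FP=\frac1N\sum_iP(\hat x_i=1\mid x_i=0).
\]
A design and decoder \emph{match} the original test if $\FN\le1-p$ and $\FP\le q$. Testing each item once matches it with $M=N$.

Fix $\alpha\in(0,1]$. We call $(\theta,p,q)$ \emph{$\alpha$-effective} if, for some $N$, a design with $M<\alpha N$ and a decoder match the original test. Such a design then exists for every large $N$: take disjoint copies and test the remaining items individually.

We use the coordinates
\[
A=\ln\frac1{1-p},\qquad B=\ln\frac1q,
\]
which may be infinite, and write $\ell=(\ln2)^2$. Limits are taken along sequences of parameters with $\theta\to0$. ``Eventually'' means for all sufficiently late terms of the sequence.

\section{Phase diagram over all pooling methods}
\label{sec:phase}

\subsection{Boundary function}

For $d,s>0$ and $a\ge0$, define
\begin{equation}
\psi(d,s)=-d\ln\left(1-e^{-d}+e^{-d-s}\right),\qquad
h(a)=\sup_{0<d\le1,\ s>0}de^{-d}\,\frac{[\psi(d,s)-a]_+}{s}.
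\label{eq:h}
\end{equation}
In the constructions, $d$ is the mean number of defectives in a pool.

\begin{lem}
\label{lem:h}
The function $h$ is continuous and nonincreasing, $h(0)=e^{-2}$, and $h(a)>0$ if and only if $a<\ell$. Moreover, let $c>0$, and let finitely many weights $\gamma_\nu\ge0$ have sum at most $c$. For any $d_\nu>0$ and $s>0$,
\begin{equation}
\Big(\sum_\nu\gamma_\nu d_\nu e^{-d_\nu}\Big)
\frac{\big[\sum_\nu\gamma_\nu\psi(d_\nu,s)-a\big]_+}{s}\le c^2h(a/c).
\label{eq:mixture}
\end{equation}
\end{lem}

\begin{proof}
As a function of $s$, $\psi$ is concave, vanishes at zero, and has initial slope $de^{-d}$. Hence $h(0)=e^{-2}$. Its supremum over $s$ is $\ln w\,\ln(1-w)$ with $w=e^{-d}$, whose maximum is $\ell$, at $w=1/2$. This gives the positivity claim. As a supremum of continuous convex nonincreasing functions, $h$ is convex, nonincreasing and lower semicontinuous. Being finite, it is continuous on $[0,\infty)$.

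Both $de^{-d}$ and $\psi(d,s)=\sum_{n\ge1}(1-e^{-s})^nde^{-nd}/n$ decrease for $d\ge1$. Both are concave for $0<d\le1$. For $\psi$, put $z=(1-e^{-s})e^{-d}$; then
\[
\partial_d^2\psi=\frac{z\{d-2(1-z)\}}{(1-z)^2}\le0,
\]
because $1-z\ge1-e^{-d}\ge d/2$. To obtain \eqref{eq:mixture}, replace each $d_\nu$ by $\min(d_\nu,1)$, add a term to make the total weight $c$, and apply Jensen's inequality to both sums.
\end{proof}

\subsection{Effective region}

\begin{thm}
\label{thm:main}
Assume A1--A4 and fix $\alpha\in(0,1]$. Let $\theta\to0$ and $\theta A\to a\in[0,\infty]$. For $a\ne\alpha\ell$, put
\[
B^*=\begin{cases}
\dfrac{\alpha^2h(a/\alpha)\,A}{p\,\theta^2},&a<\alpha\ell,\\[2ex]
\dfrac{\alpha\ell}{\theta},&a>\alpha\ell.
\end{cases}
\]
\begin{enumerate}
\item[(i)] If $\limsup B/B^*<1$, then $(\theta,p,q)$ is eventually $\alpha$-effective.
\item[(ii)] If $\liminf B/B^*>1$, then eventually, for every $N$, every design that matches the original test has $M\ge\alpha N$.
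\end{enumerate}
For $a=\alpha\ell$, the conclusion of (i) holds if $\limsup\theta B<\alpha\ell$, and that of (ii) holds if $\liminf\theta^3B>0$.
\end{thm}

The proof is given in Secs.~\ref{sec:upper} and \ref{sec:lower} and the Appendix. In particular, the boundary has the following three branches.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Sensitivity & Critical value of $\ln(1/q)$\\
\hline
fixed $p\in[1/2,1)$ & $\alpha^2\ln\frac1{1-p}\big/(e^2p\,\theta^2)$\\
$1-p=e^{-a/\theta}$ with $0<a<\alpha\ell$ & $\alpha^2a\,h(a/\alpha)/\theta^3$\\
$1-p=e^{-a/\theta}$ with $a>\alpha\ell$, or $p=1$ & $\alpha\ell/\theta$\\
\hline
\end{tabular}
\end{center}

Let $a_*$ maximize $ah(a)$, and set
\[
c_*=a_*h(a_*)=\sup_{0<d\le1,\ s>0}\frac{de^{-d}\psi(d,s)^2}{4s}.
\]
Numerically, $c_*\approx0.00714$, with $a_*\approx0.18$ and $d\approx0.87$.

\begin{cor}[Cubic law]
Let $q_{\min}(\theta)$ be the infimum of those $q$ for which $(\theta,p,q)$ satisfies A4 and is $\alpha$-effective for some $p$. As $\theta\to0$,
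\[
\ln\frac1{q_{\min}(\theta)}=(c_*+o(1))\Big(\frac\alpha\theta\Big)^3.
\]
\end{cor}

\begin{proof}
For the lower bound, use part (i) with $1-p=e^{-\alpha a_*/\theta}$. For the upper bound, suppose that an $\alpha$-effective sequence has $\liminf\theta^3B>c_*\alpha^3$. Along a subsequence, $\theta A$ converges in $[0,\infty]$. Whatever its limit, Theorem~\ref{thm:main} gives a contradiction.
\end{proof}

The next statement is read directly from the three branches.

\begin{cor}[Re-entrance]
Suppose that $\theta\to0$, $\theta^2B\to\infty$ and $\limsup\theta^3B<c_*\alpha^3$. For each fixed $p\in[1/2,1)$, the parameters are eventually not $\alpha$-effective. For $p=1-e^{-\alpha a_*/\theta}$ they eventually are. For $p=1-e^{-a/\theta}$ with $a>\alpha\ell$, and for $p=1$, they again eventually are not.
\end{cor}

\begin{remark}
Informally, the three powers of $1/\theta$ arise as follows. A defective item is the only defective in order $1/\theta$ pools. To explain their results without it, one needs another defective in each. Each such substitute lies in order $1/\theta$ negative pools. Each of those results must then be a false negative, at a cost $A$ in log-likelihood. Raising $A$ thus strengthens the evidence, but it also tightens the target $\FN\le e^{-A}$. Once $A$ exceeds $\alpha\ell/\theta$, even items hidden by other defectives in all their pools must be declared defective, and the boundary collapses.
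\end{remark}

\section{Pooling methods that attain the boundary}
\label{sec:upper}

\subsection{Regular pools and a three-round decoder}

For all integers $K,C\ge2$, there are finite bipartite graphs with degrees $K$ and $C$ on the two sides and arbitrarily large girth \cite{Girth}. Given constants $\beta,d>0$, take such a design with pool size $K=\lceil d/\theta\rceil$, with $C=\lfloor\beta K\rfloor$ pools per item, and with girth at least $14$. Then
\[
M/N\le\beta,\qquad C\sim\beta d/\theta,\qquad w:=(1-\theta)^{K-1}\to e^{-d}.
\]
The ball of radius six around an item is a tree. Its branches below any item are independent given the state of that item.

\begin{prop}
\label{prop:decoder}
Let $\theta\to0$, $q\to0$ and $1/2\le p<1$. Fix $t>0$ with
\begin{equation}
\limsup\theta^2B/A<\beta^2d^2e^{-d}t.
\label{eq:condition}
\end{equation}
The design above has a decoder for which, eventually,
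\[
\FP\le q,\qquad \FN\le P\{\mathrm{Bin}(C,\omega)<tC\},\qquad\text{where }\omega=pe^{-d}-o(1).
\]
\end{prop}

\begin{proof}
Fix a small $\eta>0$.

\emph{Round 1.} For $v\in\nu$, call item $v$ \emph{suspect outside $\nu$} if the fraction of positive results among its other $C-1$ pools exceeds $p-w(p-q)/2$. Given $x_v$, those results are independent. Their mean is $p$ if $x_v=1$, and $p-w(p-q)$ otherwise. By Hoeffding's inequality, the indicator of suspicion differs from $x_v$ with probability $e^{-\Omega(C)}$.

\emph{Round 2.} Call a pool $\nu\ni j$ \emph{quiet for $j$} if no other member is suspect outside $\nu$. This event differs from the event that $\nu\setminus\{j\}$ has no defective with probability at most $Ke^{-\Omega(C)}=o(1)$. Call $j$ \emph{acquitted outside $\nu$} if at least $(e^{-d}-\eta)C$ of its other pools are quiet for $j$, and at most $\eta C$ of these quiet pools are positive.

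Given $x_j=0$, each pool of $j$ is quiet with probability $e^{-d}+o(1)$, and is both quiet and positive with probability $o(1)$, independently across pools. Thus $j$ is acquitted with probability $1-e^{-\Omega(C)}$.

Given $x_j=1$, the results of its pools are independent Bernoulli$(p)$ variables, independent of which pools are quiet. With $H$ the binary entropy in nats, the acquittal probability is at most
\[
e^{H(\eta)C}(1-p)^{(e^{-d}-2\eta)C}\le e^{-(e^{-d}-\xi)AC},
\qquad \xi=2\eta+\frac{H(\eta)}{\ln2},
\]
since $A\ge\ln2$.

\emph{Round 3.} A pool $\nu\ni i$ is a \emph{witness for $i$} if it is positive and all its other members are acquitted outside $\nu$. Declare $i$ defective if it has at least $tC$ witnesses.

Given $x_i$, the witness indicators are independent. If $x_i=1$, each has mean at least $pw(1-Ke^{-\Omega(C)})$, which proves the bound on $\FN$. If $x_i=0$, a witness requires either a false positive result or an acquitted defective. Therefore
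\[
\FP\le2^C\big(q+Ke^{-(e^{-d}-\xi)AC}\big)^{tC}.
\]
Since $B\to\infty$ and $AC/\ln K\to\infty$, it follows that
\[
\ln(1/\FP)\ge(1-o(1))\,tC\min\{B,(e^{-d}-\xi)AC\}.
\]
For sufficiently small $\eta$, this is eventually at least $B$, by \eqref{eq:condition} and $tC\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

By passing to subsequences, we may assume that $p\to p_0$ and $q\to q_0$. In the first three cases below, $q_0=0$. When $a<\alpha\ell$, write $b=\limsup\theta^2B/A$, so that $b<\alpha^2h(a/\alpha)/p_0$.

\emph{Case $0<a<\alpha\ell$.} Here $p_0=1$. By \eqref{eq:h}, we can choose $\beta<\alpha$, $d$ and $s$ with
\[
\beta de^{-d}\{\beta\psi(d,s)-a\}/s>b.
\]
Choose $t$ slightly below $\{\beta\psi(d,s)-a\}/(s\beta d)$, so that \eqref{eq:condition} holds. Chernoff's bound gives $\FN\le e^{stC}(1-\omega+\omega e^{-s})^C$. Hence
\[
\liminf\theta\ln(1/\FN)\ge\beta\psi(d,s)-s\beta dt>a,
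\]
and eventually $\FN\le1-p$.

\emph{Case $a=0$.} Take $d=1$, $\beta<\alpha/p_0$ and $t<p_0/e$ with $\beta^2t/e>b$. Proposition~\ref{prop:decoder} gives $\FP\le q$ and a false negative rate $\epsilon_0=e^{-\Omega(1/\theta)}$. Eventually $\epsilon_0<1-p$, because $A=o(1/\theta)$. Take copies of the design and add untested items, which are declared non-defective. Choose the tested fraction $f$ to be rational, with $p/(1-\epsilon_0)\le f\le1$ and $f=p+o(1)$. The resulting design matches the original test and has $M/N\le f\beta<\alpha$.

\emph{Case $a\ge\alpha\ell$.} Take $d=\ln2$ and $\beta<\alpha$ with $\beta\ell>\limsup\theta B$. Declare an item non-defective if and only if at least two of its pools are negative. Eventually $\FN\le C^2(1-p)^2\le1-p$. The pools of a non-defective item are independently positive with probability $1/2+o(1)$, so
\[
\FP\le(C+1)(1/2+o(1))^{C-1}=e^{-(\beta\ell+o(1))/\theta}\le q.
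\]

\emph{Case $q_0>0$.} Use disjoint pools of fixed size $K>3/\alpha$, each tested three times. After $0,1,2,3$ positive results, declare the members defective with respective probabilities $0,(1-p)/3,1-p/3,1$. If each result is positive with probability $u$, this rule declares them defective with probability $u-u(1-u)(p-u)$. Thus $\FN=1-p$ and
\[
\FP=p-(1-\theta)^{K-1}(p-q)\{1+q(1-q)\},
\]
which is eventually at most $q$. \qed

\begin{remark}
On the designs of large girth, three BP iterations started from the prior give the exact posterior of $x_i$ given the results within distance five. On the disjoint pools, the same holds after the three replicates are merged into one factor. Our decoders use only these results. By the Neyman--Pearson lemma, a cutoff on the BP output, randomized at ties, performs at least as well.
\end{remark}

\section{Lower bound by the Bayes risk}
\label{sec:lower}

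\subsection{Risk of a single item}

Fix any design and $\lambda\ge1$. For item $i$, let $P_1$ and $P_0$ be the laws of $\bm y$ given $x_i=1$ and $x_i=0$. The minimum of $P(\hat x_i=0\mid x_i=1)+\lambda P(\hat x_i=1\mid x_i=0)$ is
\[
R_i=\sum_{\bm y}\min\{P_1(\bm y),\lambda P_0(\bm y)\}.
\]
It is attained by a cutoff at Bayes factor $\lambda$, as in \cite[Theorem 2]{SK}. Put $R^\circ=1-p+\lambda q$. A design that matches the original test has $\sum_i(R_i-R^\circ)\le0$. It therefore suffices to find $\lambda\ge1$ and $\mu>0$ such that every design satisfies
\begin{equation}
\sum_i(R_i-R^\circ)\ge\mu\,(N-M/\alpha).
\label{eq:goal}
\end{equation}
All error terms below are uniform in $N$, the design and the item. By averaging, \eqref{eq:goal} also covers random designs.

Let $k_\nu$ be the size of pool $\nu$. Pools with $k_\nu\ge2$ are \emph{proper}, and the others are individual tests. There are $M_2$ and $M_1$ of these, respectively. A pool $\nu\ni i$ is \emph{clear for $i$} if it contains no defective other than possibly $i$ (a ``good'' test in \cite{Hintze}). This has probability $w_\nu=(1-\theta)^{k_\nu-1}$, and
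\begin{equation}
k_\nu w_\nu\le\kappa:=1+\frac1{e\theta}.
\label{eq:kappa}
\end{equation}

Let $r_i$ be the number of individual tests of $i$, and $g_i(\bm x)$ the number of proper pools clear for $i$. Put
\[
n_i=r_i+g_i,\qquad m_i=E[g_i].
\]
Both $g_i$ and $n_i$ are decreasing in $\bm x$ and do not depend on $x_i$. By \eqref{eq:kappa}, $\sum_im_i\le\kappa M_2$. We write $P_0'$, $P_1'$ and $R_i'$ for the quantities obtained after deleting the individual tests of $i$.

We repeatedly use Harris's inequality \cite{Harris}: under a product law on $\{0,1\}^N$, two increasing functions, or two decreasing functions, have nonnegative covariance.

\begin{lem}
\label{lem:individual}
Suppose that $\lambda q\le p$. Then $R_i'\ge P(g_i=0)\ge1-m_i$ and $R_i\ge(1-p)^{r_i}R_i'$. If $r_i=1$, then
\[
R_i\ge(1-p)R_i'+\lambda q(1-m_i).
\]
\end{lem}

\begin{proof}
When $g_i=0$, the law of the remaining results given the other states does not depend on $x_i$. Hence $\sum\min(P_1',P_0')\ge P(g_i=0)\ge1-m_i$. Outcomes in which all individual tests of $i$ are negative contribute at least $(1-p)^{r_i}R_i'$ to $R_i$, since $1-q\ge1-p$. If $r_i=1$, the other outcomes contribute $\sum\min(pP_1',\lambda qP_0')\ge\lambda q(1-m_i)$.
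\end{proof}

\subsection{Replacement of one defective by many}

Fix $i$, and let $\bm z$ be $\bm x$ with its $i$-th coordinate set to zero. For a proper pool $\nu\ni i$, define its \emph{price} by
\[
\pi_{i\nu}=\min_{j\in\nu\setminus\{i\}}n_j(\bm z).
\]
Let $W$ be the set of proper pools that are clear for $i$ and test positive, and put $S=\sum_{\nu\in W}\pi_{i\nu}$.

\begin{lem}
\label{lem:switch}
Let $p<1$, let $V$ be a fixed set of items, and let $\gamma,\sigma\ge0$. Let $\mathcal G$ be the event that $|W|\le\gamma$, $S\le\sigma$, and every pool in $W$ is contained in $V$. If
\[
\ln\lambda\ge A\sigma+\gamma\ln\frac{|V|+1}{\theta},
\]
then $R_i'\ge P(\mathcal G\mid x_i=1)$.
\end{lem}

\begin{proof}
Fix the results $\bm y'$ other than the individual tests of $i$, and a state $\bm x$ with $x_i=1$ for which $\mathcal G$ holds. From each pool in $W$, choose a member other than $i$ attaining its price. Let $J$ be the set of chosen items. Form $\bm x'$ by making $i$ non-defective and every item in $J$ defective. The prior weight of the coordinates other than $i$ is multiplied by $(\theta/(1-\theta))^{|J|}\ge\theta^\gamma$.

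Only two kinds of pool change their true state. A pool that loses its last defective is clear for $i$ and is not in $W$. Its result is negative, so its likelihood factor increases from $1-p$ to $1-q$. A pool that gains its first defective is counted by $n_j(\bm z)$ for some $j\in J$, so there are at most $S$ such pools. For each, the factor changes from $q$ to $p$, or from $1-q$ to $1-p$. Thus
\[
P(\bm y'\mid\bm x')\ge e^{-A\sigma}P(\bm y'\mid\bm x).
\]

The state $\bm x$ is determined by $\bm x'$ and $J$, and there are at most $(|V|+1)^\gamma$ choices for $J$. Summing over $\bm x$ gives $P(\bm y',\mathcal G\mid x_i=1)\le\lambda P_0'(\bm y')$. The left side is also at most $P_1'(\bm y')$. Sum over $\bm y'$ to finish.
\end{proof}

\subsection{Items with few clear pools}

We need a lower bound on the probability that $g_i$ is small. The following comparison is a special case of \cite{Convex}; we include its short proof.

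\begin{lem}
\label{lem:convex}
Let $\tilde g$ be a sum of independent Bernoulli$(w_\nu)$ variables, one for each proper pool containing $i$. For $u\ge0$,
\[
P(g_i\le u+1)\ge\frac{P(\tilde g\le u)}{u+1}.
\]
\end{lem}

\begin{proof}
Let $\varphi(t)=[u+1-t]_+$. Replace the indicators in $g_i$ by independent copies, one at a time. If $X$ is the indicator being replaced and $T$ is the sum of the others, then
\[
\varphi(T+X)=\varphi(T)+X\{\varphi(T+1)-\varphi(T)\}.
\]
Given the copies already introduced, $X$ and the difference in braces are both decreasing in $\bm x$, since $\varphi$ is convex. By Harris's inequality, the replacement cannot increase the expectation. Hence $(u+1)P(g_i\le u+1)\ge E\varphi(g_i)\ge E\varphi(\tilde g)\ge P(\tilde g\le u)$.
\end{proof}

Define the cost of item $i$ and its cumulant function by
\[
c_i=\sum_{\nu\ni i}\frac1{k_\nu},\qquad
\Lambda_i(s)=-\sum_{\nu\ni i}\ln(1-w_\nu+w_\nu e^{-s}),
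\]
where both sums run over proper pools. Then $\sum_ic_i=M_2$. Put $d_\nu=-\ln w_\nu$. We have $\theta k_\nu\le d_\nu+\theta$ and $1-w_\nu\ge\theta$. Hence $c_i\le c$ implies
\begin{equation}
\theta m_i\le\sum_\nu\frac{d_\nu e^{-d_\nu}}{k_\nu}+c\theta,\qquad
\theta\Lambda_i(s)\le\sum_\nu\frac{\psi(d_\nu,s)}{k_\nu}+c\theta\ln\frac1\theta.
\label{eq:scaling}
\end{equation}
Since $\psi\le\ell$, Harris's inequality also gives
\begin{equation}
P(g_i=0)\ge e^{-\Lambda_i(\infty)}\ge e^{-(c\ell+o(1))/\theta}.
\label{eq:hidden}
\end{equation}

For $j$ in a proper pool $\nu$, let
\[
u_{j\nu}=E[n_j\mid x_v=0\text{ for all }v\in\nu].
\]
Choose one member minimizing $u_{j\nu}$ as the \emph{delegate} of $\nu$. This choice does not depend on the states. Call item $i$ \emph{$c$-ordinary} if $r_i=0$, $c_i\le c$, and $i$ is the delegate of at most $\theta^{-1/2}$ pools.

\begin{prop}
\label{prop:key}
Let $\theta\to0$ and $\theta A\to a\in(0,\infty)$. Fix $c>0$ and $b>ac^2h(a/c)$, and set $\lambda=e^{b/\theta^3}$. There is $a'\in(0,a)$ such that, eventually, every $c$-ordinary item of every design satisfies $R_i\ge e^{-a'/\theta}$.
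\end{prop}

\begin{proof}
By continuity of $h$, choose $0<a_0<a_1<a'<a$ and $\sigma_0$ with
\[
c^2h(a_0/c)<\sigma_0<b/a.
\]
Fix a $c$-ordinary item $i$, and write $m=m_i$ and $\Lambda=\Lambda_i$. Note that $m\le c\kappa=O(1/\theta)$.

\emph{Step 1: Few clear pools.} We find $\gamma=O(1/\theta)$ such that
\begin{equation}
P(g_i\le\gamma)\ge e^{-(a_1+o(1))/\theta},\qquad
\theta^2\gamma m\le c^2h(a_0/c)+o(1).
\label{eq:step1}
\end{equation}
If $\Lambda(\infty)\le a_1/\theta$, take $\gamma=0$ and use the first inequality in \eqref{eq:hidden}.

Otherwise, the continuous function $\Lambda(s)-s\Lambda'(s)$ starts at zero and tends to $\Lambda(\infty)$, so it equals $a_1/\theta$ at some $s>0$. Put
\[
\gamma_0=\Lambda'(s)=\{\Lambda(s)-a_1/\theta\}/s.
\]
Termwise bounds on $\Lambda'$ give $\gamma_0\le m\min(1,e^{-s}/\theta)$. For small $\theta$, therefore, $s\sqrt{\gamma_0}\le\sqrt m\ln(1/\theta)=o(1/\theta)$.

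Tilt the law of $\tilde g$ by the density $e^{\Lambda(s)-s\tilde g}$. Under the tilted law, $\tilde g$ is a sum of independent indicators with mean $\gamma_0$ and variance at most $\gamma_0$. Chebyshev's inequality and a change of measure yield
\[
P(\tilde g\le\gamma_0+2\sqrt{\gamma_0})
\ge\tfrac34e^{-\Lambda(s)+s\gamma_0-2s\sqrt{\gamma_0}}
=e^{-(a_1+o(1))/\theta}.
\]
Take $\gamma=\gamma_0+2\sqrt{\gamma_0}+1$. Lemma~\ref{lem:convex} gives the first part of \eqref{eq:step1}. By \eqref{eq:scaling}, eventually
\[
\theta\gamma_0\le\Big[\sum_\nu\psi(d_\nu,s)/k_\nu-a_0\Big]_+\Big/s.
\]
The second part of \eqref{eq:step1} follows from this bound, the bound on $m$ in \eqref{eq:scaling}, and \eqref{eq:mixture}.

\emph{Step 2: Removal of strongly correlated pools.} Call a pool containing $i$ \emph{large} if $w_\nu<\theta^{1/10}$, and \emph{moderate} otherwise. Since $k_\nu\sqrt{w_\nu}=O(1/\theta)$ and $c_i\le c$,
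\[
\sum_{\nu\text{ large}}w_\nu=O(\theta^{1/20}/\theta)=o(1/\theta).
\]
For small $\theta$, moderate pools have size at most $\theta^{-11/10}$. There are thus at most $c\theta^{-11/10}$ of them, and their union $V$ has size $O(\theta^{-11/5})$.

Start with an empty set $F$. While some item $v\ne i$ belongs to more than $\theta^{-1/2}$ of the remaining moderate pools, put $v$ in $F$ and remove those pools from consideration. This takes at most $c\theta^{-3/5}$ steps.

For a remaining pool $\nu$ and any pool $\nu'\ni i$, let $t_{\nu\nu'}=|(\nu\cap\nu')\setminus\{i\}|$. Since $r_i=0$,
\[
0\le u_{i\nu}-m
=\sum_{\nu'\ni i}w_{\nu'}\{(1-\theta)^{-t_{\nu\nu'}}-1\}
\le\frac{\theta}{w_\nu}\sum_{\nu'\ni i}w_{\nu'}t_{\nu\nu'}.
\]
The sum of $t_{\nu\nu'}$ over the remaining $\nu$ is at most $\theta^{-1/2}k_{\nu'}$. Also,
\[
\sum_{\nu'\ni i}w_{\nu'}k_{\nu'}\le c\max_kk^2(1-\theta)^{k-1}=O(\theta^{-2}).
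\]
Hence the sum of $u_{i\nu}-m$ over the remaining pools is $O(\theta^{9/10-1/2-2})=O(\theta^{-8/5})$. Only $O(\theta^{-4/5})$ of them can have $u_{i\nu}>m+\theta^{-4/5}$. Add to $F$ one member other than $i$ from each of these pools, and from each pool whose delegate is $i$. Now $|F|=O(\theta^{-4/5})$.

Let $\mathcal D$ be the event that $g_i\le\gamma$, every item in $F$ is defective, and no large pool is clear for $i$. All these conditions are increasing and do not involve $x_i$. By Harris's inequality,
\begin{equation}
P(\mathcal D)\ge P(g_i\le\gamma)\,\theta^{|F|}\prod_{\nu\text{ large}}(1-w_\nu)
\ge e^{-(a_1+o(1))/\theta}.
\label{eq:D}
\end{equation}

\emph{Step 3: Prices inside the rare event.} On $\mathcal D$, only moderate pools disjoint from $F$ can be clear for $i$. Such a pool $\nu$ has a delegate $j\ne i$, and
\[
u_{j\nu}\le u_{i\nu}\le m+\theta^{-4/5}.
\]
Given that $\nu$ is clear for $i$, the vector $\bm z$ vanishes on $\nu$ and has the product prior elsewhere. The function $n_j(\bm z)$ is decreasing, whereas $\mathcal D$ is increasing. Harris's inequality under this conditional law gives
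\[
E[\pi_{i\nu}\,\mathbb I(\nu\text{ clear for }i)\,\mathbb I(\mathcal D)]
\le u_{j\nu}\,P(\nu\text{ clear for }i,\ \mathcal D).
\]
Summing over these pools and using \eqref{eq:step1},
\[
E[S\mid\mathcal D,x_i=1]\le(m+\theta^{-4/5})\gamma\le\frac{c^2h(a_0/c)+o(1)}{\theta^2}.
\]
By Markov's inequality, the conditional probability that $S\le\sigma:=\sigma_0/\theta^2$ is bounded away from zero. Together with $\mathcal D$, this event implies the event $\mathcal G$ of Lemma~\ref{lem:switch}. Finally,
\[
A\sigma+\gamma\ln\frac{|V|+1}\theta=\frac{a\sigma_0+o(1)}{\theta^3}\le\ln\lambda.
\]
Lemma~\ref{lem:switch} and \eqref{eq:D} give $R_i=R_i'\ge e^{-(a_1+o(1))/\theta}\ge e^{-a'/\theta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) for $a>0$}

We first choose a constant $c>\alpha$, and $\lambda\ge1$ and $\mu\in(0,1)$, such that eventually
\begin{equation}
R^\circ\le\theta^2\mu,\qquad R_i\ge2\mu\quad\text{for every $c$-ordinary item $i$}.
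\label{eq:gap}
\end{equation}

If $0<a\le\alpha\ell$, the hypothesis is $\liminf\theta^3B>a\alpha^2h(a/\alpha)$. Choose $c>\alpha$ and $b$ with $ac^2h(a/c)<b<\liminf\theta^3B$. Take $\lambda$ and $a'$ from Proposition~\ref{prop:key}, and $\mu=e^{-a'/\theta}/2$. Then \eqref{eq:gap} holds, since $1-p=e^{-(a+o(1))/\theta}$ and $\lambda q\le e^{-\Omega(\theta^{-3})}$.

If $a>\alpha\ell$, choose $c>\alpha$ and $a'$ with $c\ell<a'<\min(a,\liminf\theta B)$. Take $\lambda=1$ and $\mu=e^{-a'/\theta}/2$. Now \eqref{eq:gap} follows from Lemma~\ref{lem:individual} and \eqref{eq:hidden}.

Let $I$ be the set of items with $r_i=0$ that are not $c$-ordinary. The costs sum to $M_2$ and each proper pool has one delegate, so
\[
|I|\le(1/c+\theta^{1/2})M_2.
\]
By \eqref{eq:gap} and Lemma~\ref{lem:individual},
\[
R_i-R^\circ+\mu r_i\ge
\begin{cases}
\mu,&i\text{ is $c$-ordinary, or }r_i\ge2,\\
\mu-R^\circ m_i,&r_i=1,\\
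-R^\circ,&i\in I.
\end{cases}
\]
Summation gives
\[
\sum_i(R_i-R^\circ)\ge\mu\{N-M_1-(1+\theta^2)|I|-\theta^2\kappa M_2\}
\ge\mu\{N-M_1-(1/c+o(1))M_2\}.
\]
Since $c>\alpha$ and $\alpha\le1$, this eventually implies \eqref{eq:goal}. The case $a=0$ is proved in the Appendix. \qed

\section{Summary and Conclusion}
\label{sec:summary}

We determined how far the effective region of \cite{SK} can be enlarged at low prevalence by changing the pools. Suitable regular pools remain effective down to extremely small false positive probabilities. However, no design removes the ineffective region. Its boundary has three different scales, and its extreme point is at $\ln(1/q)\sim c_*(\alpha/\theta)^3$.

The scope of the result is as follows.
\begin{description}
\item[A1--A2] Independence of the states is used in Harris's inequality. The replacement argument uses the fact that the error probabilities depend only on whether a pool contains a defective. Dilution is not covered.
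\item[A3] The lower bounds concern non-adaptive designs and say nothing about retesting.
\item[A4] The lower bounds remain valid if the parameters are unknown to the decoder. The constructions use their values.
\end{description}
The theorem is asymptotic in $\theta$ and does not give a numerical boundary at a prevalence such as $0.05$. At the critical exponent $a=\alpha\ell$, it places the boundary only between order $\theta^{-1}$ and $o(\theta^{-3})$. The shape of this transition remains open.

\appendix
\section*{Details of the lower bound for $a=0$}

When $a=0$, the false negative budget can be large enough to leave items untested. We therefore bound the contribution of each test to $\sum_i(1-R_i)$.

Here $B^*=\alpha^2A/(e^2p\theta^2)$. Fix $\varepsilon>0$ with $(1+\varepsilon)^6<\liminf B/B^*$, and put
\[
\gamma=\frac{(1+\varepsilon)\alpha}{ep\theta},\qquad
\sigma=(1+\varepsilon)^2p\gamma^2,\qquad
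\ln\lambda=(1+\varepsilon)A\sigma=(1+\varepsilon)^5B^*.
\]
Then $\lambda q\le e^{-\Omega(\theta^{-2})}$. With $\mu=p-\lambda q=1-R^\circ$, inequality \eqref{eq:goal} is equivalent to
\begin{equation}
\sum_i(1-R_i)\le\mu M/\alpha.
\label{eq:goal0}
\end{equation}
We take $\theta$ sufficiently small throughout.

\subsection{Individual tests}

We have
\begin{equation}
1-R_i\le\mu r_i+\mathbb I(r_i\le2)\{1-R_i'+\lambda qm_i\}.
\label{eq:peel}
\end{equation}
For $r_i=0,1$, this follows directly from Lemma~\ref{lem:individual}. For $r_i=2$, use that lemma and $1-(1-p)^2\le2\mu$. For $r_i\ge3$, use $3\mu\ge1$.

\subsection{Failure of the replacement}

Fix an item with $r_i\le2$. Call a pool \emph{huge} if its size exceeds $\theta^{-2}$. Let $\Delta_i$ be the number of proper pools containing $i$ that are not huge, and let $V$ be their union. If $\Delta_i>\theta^{-4}$, then $1-R_i'\le\theta^4\Delta_i$. Otherwise $|V|\le\theta^{-6}$ and Lemma~\ref{lem:switch} applies. In both cases,
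\[
1-R_i'\le\theta^4\Delta_i+P(\mathcal G^c\mid x_i=1).
\]

For a proper pool $\nu$ clear for $i$, say that $i$ \emph{leads} $\nu$ if $n_i(\bm z)<\pi_{i\nu}$. It leads \emph{heavily} if, in addition, $\pi_{i\nu}>\theta^{-3/2}$, and \emph{lightly} otherwise. The event $\mathcal G$ can fail only if one of the following occurs:
\begin{enumerate}
\item $g_i>\gamma$;
\item $g_i\le\gamma$, and a pool that $i$ leads heavily is positive;
\item $i$ leads more than $\theta^{-1/4}$ pools lightly;
\item $g_i\le\gamma$ and $|W|>(1+\varepsilon)p\gamma$;
\item a huge pool is clear for $i$.
\end{enumerate}
Indeed, if none occurs, each pool in $W$ not led by $i$ has price at most $n_i\le\gamma+2$. Hence
\[
S\le(1+\varepsilon)p\gamma(\gamma+2)+\theta^{-7/4}\le\sigma.
\]

Given $\bm z$, Hoeffding's inequality bounds the probability of event 4 by $\mathbb I(g_i\ge1)e^{-2\varepsilon^2p^2\gamma}\le\theta^3g_i$. Also $\lambda q\le\theta^3$. A union bound therefore gives
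\begin{equation}
1-R_i'+\lambda qm_i\le\theta^4\Delta_i+E\sum_{\substack{\nu\text{ proper,}\\ \text{clear for }i}}
\{\chi_{i\nu}(\bm z)+2\theta^3+\mathbb I(\nu\text{ huge})\},
\label{eq:charge}
\end{equation}
where
\[
\chi_{i\nu}=\frac{\mathbb I(g_i>\gamma)}{g_i}
+p\,\mathbb I(g_i\le\gamma,\ i\text{ leads }\nu\text{ heavily})
+\theta^{1/4}\,\mathbb I(i\text{ leads }\nu\text{ lightly}).
\]

\subsection{Summation within a pool}

Sum \eqref{eq:charge} over the items with $r_i\le2$, and collect the terms belonging to one proper pool $\nu$. Write $k=k_\nu$ and $w=w_\nu$. The terms other than $\chi_{i\nu}$ total $O(\theta^2)$: we have $\theta^4k\le\theta^2$ if $\nu$ is not huge, $kw\le\theta^2$ if it is huge, and $2\theta^3kw=O(\theta^2)$ in either case.

Given that $\nu$ is clear for $i$, the vector $\bm z$ has the prior law conditioned to vanish on $\nu$. This law is the same for every $i\in\nu$. It thus suffices to bound $w\sum_i\chi_{i\nu}(\bm z)$ for each $\bm z$ vanishing on $\nu$. For such a $\bm z$, at most one member leads $\nu$.

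If no member leads heavily, the expression is at most
\[
\kappa/\gamma+\theta^{1/4}=\frac{p}{(1+\varepsilon)\alpha}+o(1).
\]
If a member leads heavily, its own term is at most $\max(1/\gamma,p)=p$. Every other member $j$ in the sum has $g_j>\theta^{-3/2}-2$, so its term is at most $p\theta/2$. Since $k\ge2$, the expression is then at most
\[
p(1-\theta)^{k-1}\{1+(k-1)\theta/2\}
\le p\{(1-\theta)(1+\theta/2)\}^{k-1}\le p(1-\theta/2).
\]
In both cases the total for $\nu$, including the $O(\theta^2)$ terms, is at most $\mu/\alpha$. By \eqref{eq:peel},
\[
\sum_i(1-R_i)\le\mu M_1+\mu M_2/\alpha\le\mu M/\alpha.
\]
This proves \eqref{eq:goal0} and completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
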